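# The Inference Complexity of Sparse Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many evaluations of the loss and its gradient are needed to compute a sparse $\ell_1$-regularized $M$-estimator such as a Conditional Random Field (CRF), where each evaluation is a pass of inference. Let $d$ be the number of parameters, $s$ the sparsity, and $R$ the range of the log-odds over the sparse models considered. We give a randomized method that matches the best $s$-sparse model to within $\epsilon$ after $\tilde O(s+\sqrt{sR})$ evaluations. The dimension, the sample size and the accuracy appear only in logarithms, and no form of strong convexity is assumed. In particular, a CRF with bounded features and bounded weights can be trained with $\tilde O(s)$ inference calls. We prove a matching lower bound $\tilde\Omega(\min\{d,\,s+\sqrt{sR}\})$ for randomized algorithms, on CRF likelihoods evaluated to polynomial precision. These results count oracle calls. The arithmetic of the method is exponential in $s$, and we show that making it polynomial would solve a sparse PCA problem that is conjectured to be hard.

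## 1 Introduction

An $\ell_1$-regularized $M$-estimator is a solution of

$$\min_{w\in\mathbb R^d} f(w):=\ell(w)+\lambda\|w\|_1, \tag{1}$$

where $\ell$ is a smooth convex loss. Zhong, Yen, Dhillon and Ravikumar [1] singled out the *computationally intensive* case, in which evaluating $\ell$ and $\nabla\ell$ dominates all other work. Their main example is the CRF, where an evaluation runs inference on every training instance. Their proximal quasi-Newton method uses sparsity to make each iteration cheap, and they prove asymptotic superlinear convergence under Constant Nullspace Strong Convexity (CNSC). This leaves undetermined the quantity that motivates the setting. *If the solution has $s$ nonzero entries out of $d$, how many inference calls are needed?*

Every bound we know for logistic or CRF losses is polynomial in at least one of $d$, $1/\epsilon$ and a possibly restricted condition number. For CRFs all three can be very large. The hierarchical model of [1] has $d>10^8$ and about $4\cdot 10^3$ nonzero weights, and their estimate of the CNSC constant involves the probability of the least likely labeling.

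We show that none of the three is needed outside a logarithm. The relevant quantity is $R$, the largest change in log-odds between two admissible sparse models, and the worst-case number of calls is

$$\tilde\Theta\big(\min\{d,\;s+\sqrt{sR}\}\big).$$

The bound $\tilde O(d)$ is classical [2, 3]. The main difficulty with the other term is that the loss is not quadratic. A quadratic model is accurate only across a $1/R$ fraction of the domain, so a damped Newton scheme solves about $R$ subproblems, whose solutions need not be sparse. Even at $s$ calls per subproblem this would cost $sR$.

Our contributions are as follows.

(a) We give a method with $\tilde O(s+\sqrt{sR})$ calls (Theorems 1–3). Where [1] shrinks a working set of coordinates, it shrinks a working set of candidate *models*. It uses only values and gradients of polynomial precision. It works for any convex regularizer and any finite family of models, with the logarithm of the size of the family in place of $s$.

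(b) We show that both terms are necessary (Theorem 4). Hence $\tilde O(s)$ calls suffice when $R=\tilde O(s)$, while a CRF with a single nonzero weight can require $\Omega(d)$ calls once $R$ exceeds about $d^2$.

## 2 Model-Shrinking Method

Let $d\ge2$, and let $W\subset\mathbb R^d$ be a known finite set of at least two candidates. We consider $f=\ell+h$, where $h$ is a known convex function that is finite on $\operatorname{conv}W$. The loss $\ell$ is unknown, convex and $C^2$, with Hessian $H(\cdot)$. We write $\|v\|_H^2=v^THv$.

**Definition 1 (Hessian stability).** The loss $\ell$ is *stable* with respect to a seminorm $\nu$ if

$$H(w')\preceq e^{\nu(w'-w)}H(w)\qquad\text{for all }w,w'\in\mathbb R^d .$$

This is the integrated form of Bach's generalized self-concordance [11]. Like CNSC, it forces the nullspace of the Hessian to be constant. It puts no lower bound on the remaining eigenvalues.

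The method does not know $\nu$. It is given numbers $R$ and $V$ such that

$$\nu(w-w')\le R,\qquad \|w-w'\|^2_{H(x)}\le V\qquad\text{for all }w,w',x\in\operatorname{conv}W. \tag{2}$$

One *call* at a point $x$ returns a value $\tilde\ell(x)$ and a vector $\tilde g(x)$. The oracle is *$\zeta$-accurate on $W$* if

$$|\tilde\ell(x)-\ell(x)|\le\zeta,\qquad |\langle\tilde g(x)-\nabla\ell(x),\,w-w'\rangle|\le\zeta\quad(w,w'\in W).$$

Subject to these bounds, the errors may be adversarial.

### 2.1 Secant formula

The method keeps a working set $S\subseteq W$, a level $\theta$ and a tolerance $\delta$. Let $p$ be the smallest even integer with $p\ge\log_2d$, and set

$$k=\frac p2-1,\qquad \eta=\frac1{1800(2+R)},\qquad \gamma=\frac{\delta^2}{100\,p\,d\,V},\qquad t=\frac{\gamma}{4(1+R)V}.$$

Let $c$ and $\Sigma$ be the mean and covariance of the uniform distribution on $S$. Curvature is measured by the secant vectors

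$$y(u)=\frac{\|u\|}{t}\Big[\tilde g\Big(c+\frac{t\,\Sigma^{1/2}u}{\|u\|}\Big)-\tilde g(c)\Big],\qquad y(0)=0,$$

which approximate $H(c)\Sigma^{1/2}u$.

### 2.2 Shrinking round

A round either finds a point of value at most $\theta+2\delta$, or discards candidates whose value is certified to exceed $\theta$.

1. Call the oracle at $c$ and put $\psi(w)=\tilde\ell(c)+\langle\tilde g(c),w-c\rangle+h(w)-2\zeta$.
2. Let $S'$ be $S$ without the $\lfloor\eta|S|\rfloor$ candidates of largest $\psi$, and let $c'$ be the mean of $S'$. If $\tilde\ell(c')+h(c')+\zeta\le\theta+2\delta$, **accept** $c'$ and end the round with $S$ unchanged.
3. Draw $\xi\sim N(0,I_d)$. Starting from $u=\xi$, repeat $u\leftarrow\Sigma^{1/2}y(u)$ exactly $k$ times. With the final $u$ and $y=y(u)$, put
$$q(w)=\frac{\big(|\langle y,w-c\rangle|-\gamma\|u\|\big)_+^2}{\langle y,\Sigma^{1/2}u\rangle+\gamma\|u\|^2},\qquad 0/0:=0 .$$
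4. Replace $S$ by $S^+=\{w\in S:\ \psi(w)+q(w)/(2+R)\le\theta\}$.

A round makes at most $k+3=O(\log d)$ calls. Apart from the safety margins, $q$ is the quadratic form of the rank-one term that BFGS adds. Its direction is random, and is biased toward directions in which the surviving candidates disagree most in the Hessian norm.

### 2.3 Epochs

Used alone, the rounds would cost about $R\log|W|$ calls. We therefore apply them to the contracted functions

$$f_x(w)=\frac{\ell((1-\tau)x+\tau w)-(1-\tau)\ell(x)}{\tau}+h(w).$$

A round on $f_x$ uses $\tau R$, $V$ and $2\zeta/\tau$ in place of $R$, $V$ and $\zeta$. The working set is shared by all the contracted functions of an epoch and is refilled only between epochs.

**Algorithm 1 (Model Shrinking).** *Input:* $W,R,V,\zeta$ and $\epsilon\in(0,V]$.

1. Set $\Lambda=\log(eV/\epsilon)$ and $\tau=\min\big\{1,\sqrt{\Lambda/((1+R)\log|W|)}\big\}$.
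2. Form $\psi$ at the mean of $W$. Set $x\in\arg\min_W\psi$, $\alpha=\psi(x)$ and $\Delta=V$.
3. While $\Delta>\epsilon$, perform an epoch:
   - Set $S=W$, $\theta=\alpha+\Delta/4$ and $\delta=\Delta/8$.
   - Repeat $\lceil1/\tau\rceil$ times: perform rounds on $f_x$ until one accepts or $S$ is empty. If $c'$ is accepted, set $x\leftarrow(1-\tau)x+\tau c'$. If $S$ is empty, set $\alpha\leftarrow\theta$ and leave this loop.
   - Set $\Delta\leftarrow3\Delta/4$.
4. Return $x$.

## 3 Convergence Analysis

The first theorem does not require $W$ to contain a minimizer of $f$.

**Theorem 1 (Arbitrary families of models).** *Let $\ell$ be stable and satisfy (2). Suppose that*

$$\zeta\le\frac{c_0\,\epsilon^4}{d^4(1+R)^2V^3\log|W|},$$

*where $c_0>0$ is a universal constant. Then Algorithm 1 stops almost surely and returns $x\in\operatorname{conv}W$ with $f(x)\le\min_Wf+\epsilon$. The expected number of calls is*

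$$O\Big(\Lambda\log^2d\,\big(\Lambda+\log|W|+\sqrt{R\,\Lambda\log|W|}\big)\Big).$$

Appendix A contains the proof. The obstacle is that a gradient cut through the mean of a finite set may remove only one point. We show that if a round neither accepts nor removes an $\eta$ fraction, then $S$ has large variance in the Hessian norm, and the secant cut removes much of that variance. Progress is measured by

$$|S|^{p(1+R)}\operatorname{tr}\big[(H(c)\Sigma)^p\big].$$

The first factor pays for the change of the Hessian as $c$ moves, so the potential never increases.

For problem (1), let

$$\mathcal K=\{w:\ \|w\|_0\le s,\ \|w\|_\infty\le D\}.$$

We say that a loss has *parameters $(R,L)$* if it is stable, $\nu(w-w')\le R$ on $\mathcal K$, and the diagonal entries of its Hessian are at most $L$ on $\operatorname{conv}\mathcal K$. Oracle accuracy is now measured on $\mathcal K$.

**Theorem 2 (Sparse $M$-estimators).** *Let $\ell$ have parameters $(R,L)$, let $\lambda\ge0$, and put $\Lambda'=\log(d(2+LD^2/\epsilon))$. Algorithm 1, run on a grid in $\mathcal K$, returns $x$ with*

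$$f(x)\le\min_{\mathcal K}f+\epsilon \tag{3}$$

*after $O\big((s+\sqrt{sR})\,\Lambda'^2\log^2d\big)$ calls in expectation. Accuracy $\zeta=\epsilon/\mathrm{poly}(d,R,LD^2/\epsilon)$ suffices.*

If (1) has a minimizer $w^*\in\mathcal K$, then $x$ is a global $\epsilon$-minimizer. It need not be sparse. If also $f(w)-f(w^*)\ge\frac m2\|w-w^*\|^2$, then taking $\epsilon=mr^2/2$ locates $w^*$ to within distance $r$. For small $r$, thresholding then recovers the support. Both $m$ and $r$ enter only through $\Lambda'$.

## 4 Application to Conditional Random Fields with $\ell_1$ Penalty

Let training instance $i$ have a finite label set $\mathcal Y_i$, a feature map $\phi_i:\mathcal Y_i\to\mathbb R^d$ and an observed label $y_i$. The CRF loss is

$$\ell(w)=\sum_{i=1}^N\Big(\log\sum_{y\in\mathcal Y_i}e^{\langle w,\phi_i(y)\rangle}-\langle w,\phi_i(y_i)\rangle\Big).$$

This includes logistic regression, sequence labeling and hierarchical classification. For CRFs we always use the seminorm

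$$\nu(v)=\max_i\max_{y,y'\in\mathcal Y_i}\langle v,\phi_i(y)-\phi_i(y')\rangle, \tag{4}$$

which is the largest change in log-odds caused by adding $v$ to the weights.

**Theorem 3.** *Every CRF loss is stable with respect to (4). Suppose that $\|\phi_i(y)-\phi_i(y')\|_\infty\le F$ for all $i,y,y'$, and that (1) has a minimizer with $\|w^*\|_0\le s$ and $\|w^*\|_1\le B$. Given $s,B,F,N$, an $\epsilon$-minimizer can be found with*

$$O\Big(\big(s+\sqrt{sFB}\big)\,\log^2\!\big(d(2+NF^2B^2/\epsilon)\big)\,\log^2d\Big)$$

*inference calls in expectation.*

The proof is in Appendix B. When the features and the nonzero weights are $O(1)$, the bound is $\tilde O(s)$. The features may be duplicated or arbitrarily correlated, and the number of labelings does not appear.

## 5 Related Methods

**Cutting-plane methods** use $\tilde O(d)$ calls for any convex loss [2, 3]. Querying the mean of the surviving candidates follows the center-of-gravity method and, in spirit, the halving algorithm [23]. For the different problem of submodular minimization, Graur, Jiang and Sidford [15] obtain bounds governed by the sparsity of the minimizer.

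**Accelerated first-order methods** need $O(\epsilon^{-1/2})$ calls [4]. Under Euclidean smoothness on the $\ell_1$ ball, this was recently improved to $\tilde O(\epsilon^{-1/3})$, for quadratics [5] and for general smooth losses [6, 7]. Linear rates hold under restricted strong convexity [8], at a cost polynomial in the restricted condition number. Our epochs follow accelerated level methods [18] and contracting proximal methods [19]. The idea of trading acceleration against the total movement of a center appears in [6, 7].

**Quasi-Newton methods** now have global superlinear rates, for BFGS [9] and for regularized proximal SR1 [10]. From a standard initialization, those rates take effect after at least about $d$ iterations.

**Newton-type methods** exploit Hessian stability to avoid condition numbers [11, 12, 13]. They count linear solves, each of which can cost $d$ gradient calls. The Newton sketch [14] compresses the solves, but needs access to a square root of the Hessian.

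**Spectral filtering** comes from robust mean estimation [16]. We borrow its observation that removing few points can move the mean far only if the covariance is large. We also borrow the use of a trace of a matrix power, with random probes, to measure progress [17]. In our setting the metric is unknown and changes with the mean, and convexity certifies every removal.

## 6 Lower Bounds

In this section an algorithm may be randomized and may do unlimited arithmetic, unless stated otherwise. It *succeeds* if it achieves (3) with probability at least $2/3$ using at most $T$ calls.

**Theorem 4.** *Let $1\le s\le d$, $R\ge1$, $D>0$ and $0<\zeta<1$. Each statement below holds for suitable $\lambda,L,\epsilon$ with $\epsilon=\Omega(1/s)$ and $LD^2/\epsilon\le\mathrm{poly}(d,R)$.*

*(a) Suppose that an algorithm succeeds for every CRF loss with parameters $(R,L)$ and every $\zeta$-accurate oracle, and that its queries and output lie in some fixed bounded set. Then*

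$$T+1=\Omega\Big(\min\Big\{d,\ s+\sqrt{sR/\log(d/\zeta)}\Big\}\Big).$$

*The hard instances have an $s$-sparse global minimizer.*

*(b) Suppose that an algorithm succeeds for every loss with parameters $(R,L)$, using an exact oracle and unrestricted queries. Then*

$$T+1=\Omega\Big(\min\Big\{d,\ s+\sqrt{sR/\log d}\Big\}\Big).$$

Part (a) applies at the precision that Theorem 2 requires. Part (b) shows that, for stable losses, the bound is not caused by rounding. Tightness is in terms of $R$. We do not claim that the estimate of $R$ by $FB$ in Theorem 3 loses nothing.

The proof is in Appendix C. The term $s$ follows the Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [20]. The term $\sqrt{sR}$ uses a randomized version of the shifted maximum of Nemirovski and Yudin [2], with a planted sparse solution.

Algorithm 1 departs from the method of [1] in two ways: it queries dense points, and it enumerates candidates. The next two results address these.

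**Proposition 1.** *Let $s=D=\lambda=1$, $L=2$ and $\epsilon=1/(32d)$. An algorithm that succeeds on quadratic losses, and queries only points with at most $k$ nonzero entries, has $kT\ge2d/3-1$.*

**Proposition 2.** *Let $D=1$, $\lambda=0$, $L=d^3$ and $\epsilon=d^{-6}$. Suppose that a polynomial-time algorithm succeeds on quadratic losses, and that $r=2T+16\le d$. Then there is a polynomial-time test whose input is $y\in\mathbb R^r$ and $X\in\mathbb R^{r\times d}$ with column norms at most $\sqrt d$, and which accepts*

- *with probability at least $2/3-o(1)$ if $\min_{w\in\mathcal K}\|Xw-y\|\le d^{-4}$;*
- *with probability $O(d^{-2})$ if $y$ is standard Gaussian and independent of $X$.*

Applied to each column of a sample matrix against the others, this test detects a sparse negative spike that is sufficiently close to critical. There is low-degree evidence that this task needs about $s^2$ samples in polynomial time [21, 22]. If that is so, no polynomial-time algorithm achieves (3) with the number of calls in Theorem 2. Whether $\mathrm{poly}(s,R,\Lambda')$ calls are possible in polynomial time remains open.

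## References

[1] K. Zhong, I. E. H. Yen, I. S. Dhillon, P. Ravikumar. Proximal quasi-Newton for computationally intensive $\ell_1$-regularized $M$-estimators. arXiv:1406.7321.

[2] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[3] Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS, 2015.

[4] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.

[5] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.

[6] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.

[7] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

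[8] A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.

[9] Q. Jin, R. Jiang, A. Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731.

[10] S. Wang, J. Fadili, P. Ochs. Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems. arXiv:2410.11676.

[11] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.

[12] S. P. Karimireddy, S. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. Preprint, 2018.

[13] Y. Carmon et al. Acceleration with a ball optimization oracle. NeurIPS, 2020.

[14] M. Pilanci, M. Wainwright. Newton sketch. *SIAM J. Optim.*, 2017.

[15] A. Graur, H. Jiang, A. Sidford. Sparse submodular function minimization. FOCS, 2023.

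[16] I. Diakonikolas et al. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[17] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. ICML, 2022.

[18] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.

[19] N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.

[20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.

[21] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents. arXiv:2402.15409.

[22] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. COLT, 2024.

[23] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

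# APPENDIX

## A Convergence Proof

Sections A.1 and A.2 analyze one round on a function $f=\ell+h$ with a stable loss satisfying (2). They assume

$$\delta\le V,\qquad \zeta\le\gamma t/4. \tag{5}$$

It follows that $\gamma\le\delta/(200d)$, $tR\le1$ and $6\zeta\le\delta$. We write $H=H(c)$ and $n=|S|$, and $\operatorname{avg}_S$ denotes the average over $w\in S$.

### A.1 Every removal is safe

**Lemma 1.** *For $w\in\operatorname{conv}W$, let $\mathcal D(w)=\ell(w)-\ell(c)-\langle\nabla\ell(c),w-c\rangle$. Then $\mathcal D(w)\ge\|w-c\|_H^2/(2+R)$. If $\nu(w-c)\le1$, then also $\mathcal D(w)\le\|w-c\|_H^2$.*

*Proof.* With $v=w-c$, we have $\mathcal D(w)=\int_0^1(1-a)\|v\|^2_{H(c+av)}\,da$. By stability, the Hessian in the integral lies between $e^{-a\nu(v)}H$ and $e^{a\nu(v)}H$. The upper bound follows from $\int_0^1(1-a)e^a\,da=e-2$. For the lower bound,

$$\int_0^1(1-a)e^{-Ra}\,da=\frac{e^{-R}-1+R}{R^2}\ge\frac1{2+R},$$

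because $e^{-R}\ge(2-R)/(2+R)$. The case $R=0$ follows by continuity. ∎

**Lemma 2.** *For every $u$, with $v=\Sigma^{1/2}u$,*

$$|\langle y(u)-Hv,\,w-c\rangle|\le\gamma\|u\|\quad(w\in S),\qquad \|\Sigma^{1/2}(y(u)-Hv)\|\le\gamma\|u\|.$$

*Proof.* We may assume $\|u\|=1$. Write the projection of $u$ onto the range of $\Sigma$ as $\Sigma^{1/2}a$. Then

$$v=\operatorname{avg}_S\langle a,w-c\rangle(w-c),\qquad \operatorname{avg}_S|\langle a,w-c\rangle|\le\|\Sigma^{1/2}a\|\le1 .$$

Hence $\nu(v)\le R$ and $\|v\|_H^2\le V$.

The exact difference quotient equals $\bar Hv$, where $e^{-tR}H\preceq\bar H\preceq e^{tR}H$. So $-2tR\,H\preceq\bar H-H\preceq2tR\,H$. The first error is therefore at most $2tRV+2\zeta/t\le\gamma$. Squaring it and averaging over $S$ gives the second bound. ∎

By Lemma 2, the numerator of $q(w)$ is at most $\langle Hv,w-c\rangle^2$. Its denominator lies between $\|v\|_H^2$ and $\|v\|_H^2+2\gamma\|u\|^2$. Cauchy–Schwarz gives $q(w)\le\|w-c\|_H^2$. The accuracy of the oracle gives

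$$\psi(w)\le f(w)-\mathcal D(w)\le\psi(w)+4\zeta. \tag{6}$$

With Lemma 1 we obtain $\psi(w)+q(w)/(2+R)\le f(w)$. Thus every removed candidate has $f(w)>\theta$. Also, every accepted point has $f(c')\le\theta+2\delta$.

### A.2 Progress in one round

Put

$$b_w=H^{1/2}(w-c),\qquad M=\operatorname{avg}_S b_wb_w^T,\qquad \omega=\|M\|,\qquad T_j=\operatorname{tr}M^j .$$

Define $\Psi(S)=n^{p(1+R)}T_p$ and $\Psi(\emptyset)=0$. Note that $T_p\le(\operatorname{tr}M)^p\le V^p$.

**Lemma 3.** *In a round that does not accept, $\Psi(S^+)\le\Psi(S)$. Moreover, one of the following holds, and which one is determined before $\xi$ is drawn:*

- *(A) more than $\eta n$ candidates are removed;*
- *(B) $T_p\ge\delta^p$ and $\mathbb E\,\Psi(S^+)\le\frac34\Psi(S)$.*

*Proof.*

**a. Monotonicity.** Let $\pi_w=b_w^TM^{p-1}b_w$, so that $\operatorname{avg}_S\pi_w=T_p$. We claim that

$$\Psi(S^+)\le n^{p(1+R)}\cdot\frac1n\sum_{w\in S^+}\pi_w . \tag{7}$$

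This implies the first assertion. To prove it, assume $n^+=|S^+|>0$. Let $c^+$ and $\Sigma^+$ be the mean and covariance of $S^+$.

The vector $c-c^+$ is $1-n^+/n$ times a difference of two points of $\operatorname{conv}W$. So $\nu(c-c^+)\le R\log(n/n^+)$, and

$$H(c^+)\preceq\Big(\frac n{n^+}\Big)^RH,\qquad \Sigma^+\preceq\frac n{n^+}\cdot\frac1n\sum_{w\in S^+}(w-c)(w-c)^T .$$

The eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. Hence $\Psi(S^+)\le n^{p(1+R)}\operatorname{tr}\tilde M^p$, where $\tilde M=\frac1n\sum_{S^+}b_wb_w^T\preceq M$.

If $e$ is a unit eigenvector of $\tilde M$ with eigenvalue $m$, Jensen's inequality gives $e^TM^{p-1}e\ge(e^TMe)^{p-1}\ge m^{p-1}$. Therefore $\operatorname{tr}\tilde M^p\le\operatorname{tr}(\tilde MM^{p-1})$, which is (7).

**b. Small slack.** Suppose that some $w\in S'$ has $\psi(w)>\theta$. Then $w$ and all of $S\setminus S'$ are removed, and (A) holds. From now on assume $\psi\le\theta$ on $S'$.

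Let $j=\lfloor\eta n\rfloor$. As in part a, $\nu(c'-c)\le\eta R\le1$. Also $c'-c=-\frac1{n-j}\sum_{S\setminus S'}(w-c)$. For every unit vector $e$, Cauchy–Schwarz gives $\big(\sum_{S\setminus S'}\langle b_w,e\rangle\big)^2\le jn\omega$. Thus

$$\|c'-c\|_H^2\le\frac{jn\omega}{(n-j)^2}\le2\eta\omega .$$

Since the round did not accept, Lemma 1, (6) and the convexity of $h$ give

$$\theta+2\delta-2\zeta<f(c')\le\operatorname{avg}_{S'}\psi+4\zeta+2\eta\omega .$$

Let $a_w=(\theta-\psi(w))_+$. The candidates in $S\setminus S'$ have the smallest values of $a_w$, so $\operatorname{avg}_Sa_w\le\operatorname{avg}_{S'}a_w=\theta-\operatorname{avg}_{S'}\psi$. We conclude that

$$\operatorname{avg}_S(a_w+\delta)\le2\eta\omega. \tag{8}$$

In particular $\omega\ge\delta$ and $T_p\ge\delta^p$.

**c. The probe.** Let $C=H^{1/2}\Sigma^{1/2}$ and $A=C^TC$, so that $M=CC^T$ and $\|A\|=\omega$. The vector $z=CA^k\xi$ has law $N(0,M^{p-1})$.

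By Lemma 2, each iteration in Step 3 applies $A$ with an error of norm at most $\gamma\|u\|$. Since $p\gamma\le\omega$, the final $u$ satisfies

$$\|u-A^k\xi\|\le\big((\omega+\gamma)^k-\omega^k\big)\|\xi\|\le\frac{p\gamma}{\omega}\,\omega^k\|\xi\|,\qquad \|u\|\le2\omega^k\|\xi\| .$$

Abbreviate $T'=T_{p-1}$, and note that $T'\ge\omega^{2k+1}$. By Markov's inequality, the event

$$\mathcal E=\{\|z\|^2\le9T',\ \|\xi\|^2\le9d\}$$

has probability at least $7/9$. On $\mathcal E$ we have $\omega^k\|\xi\|\le3\sqrt{dT'/\omega}$. Using $\omega\ge\delta$ and the definition of $\gamma$, we get

$$\|Cu-z\|\le0.03\,\frac\delta V\sqrt{T'},\qquad \|u\|\le6\sqrt{dT'/\delta}.$$

So on $\mathcal E$ the denominator of $q$ is at most $\|Cu\|^2+2\gamma\|u\|^2\le16T'$. Since $\|b_w\|^2\le V$, the square root of its numerator is at least

$$|\langle b_w,Cu\rangle|-2\gamma\|u\|\ \ge\ |\langle b_w,z\rangle|-\sqrt{\delta T'} .$$

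A surviving candidate has $q(w)\le(2+R)a_w$. On $\mathcal E$ it therefore satisfies

$$\langle b_w,z\rangle^2\le25(2+R)(a_w+\delta)T'. \tag{9}$$

This holds whatever the oracle errors in Step 3 are.

**d. Expected decrease.** Call $w$ *heavy* if $\pi_w>225(2+R)(a_w+\delta)T'$. We have $\langle b_w,z\rangle\sim N(0,\pi_w)$. By (9), a heavy candidate survives with probability at most

$$\tfrac29+\Pr\big(|N(0,1)|\le\tfrac13\big)<\tfrac12 .$$

Hölder's inequality gives $T'\le d^{1/p}T_p^{1-1/p}\le2T_p/\omega$. By (8), the candidates that are not heavy contribute at most

$$225(2+R)\cdot2\eta\omega\cdot\frac{2T_p}{\omega}=\frac{T_p}2$$

to $\operatorname{avg}_S\pi_w$. Hence $\mathbb E\,\frac1n\sum_{S^+}\pi_w\le\frac34T_p$, and (7) gives (B). ∎

### A.3 Proof of Theorem 1

**The contracted functions.** For $x\in\operatorname{conv}W$, the smooth part of $f_x$ has Hessian $\tau H((1-\tau)x+\tau w)$. It is stable with respect to $\tau\nu$ and satisfies (2) with $\tau R$ and $V$. After one call at $x$, each call to $\ell$ gives a $(2\zeta/\tau)$-accurate call to it.

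In every epoch $\epsilon/8\le\delta\le V$. We also have $p=O(d)$ and $1/\tau=O((1+R)\log|W|)$. The hypothesis on $\zeta$ therefore gives (5), with $2\zeta/\tau$ in place of $\zeta$, when $c_0$ is small enough.

By convexity,

$$f_x(w)\le f(w),\qquad f((1-\tau)x+\tau w)\le(1-\tau)f(x)+\tau f_x(w). \tag{10}$$

**Correctness.** We show that $\alpha\le\min_Wf$ and $f(x)\le\alpha+\Delta$ hold between epochs. Initially this follows from (6), since $\mathcal D(x)\le V/2$ and $4\zeta\le V/2$.

An accepted point has $f_x(c')\le\alpha+\Delta/2$. By (10), after $i$ acceptances in an epoch,

$$f(x)\le\alpha+\tfrac12\Delta+\tfrac12(1-\tau)^i\Delta .$$

If all $\lceil1/\tau\rceil$ repetitions accept, then $f(x)\le\alpha+\frac34\Delta$. Otherwise $S$ becomes empty. In that case Section A.1 and (10) give $\min_Wf>\theta$, while $f(x)\le\alpha+\Delta=\theta+\frac34\Delta$. The invariant is preserved in both cases. There are $O(\Lambda)$ epochs, and at the end $f(x)\le\min_Wf+\epsilon$.

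**Number of calls.** A *run* is a sequence of rounds on one function $f_x$, up to acceptance or an empty working set. Call a round *productive* if at least one of the following holds:

- it ends its run;
- it removes more than an $\eta$ fraction of $S$;
- it starts with $T_p\ge\delta^p$ and multiplies $\Psi$ by at most $7/8$.

By Lemma 3 and Markov's inequality, each round is productive with conditional probability at least $1/7$.

Consider any finite initial part of a run. Let $n_0$ and $n_1$ be the sizes of $S$ at the start of its first and last rounds. Before the last round there are at most $\eta^{-1}\log(n_0/n_1)$ productive rounds of the second kind.

The potential never increases and starts at most at $n_0^{p(1+\tau R)}V^p$. At the start of each round of the third kind it is at least $n_1^{p(1+\tau R)}\delta^p$. So the number of productive rounds is

$$O\big(p\Lambda+p(1+\tau R)\log(n_0/n_1)\big).$$

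Within an epoch the logarithms telescope to at most $\log|W|$. The whole algorithm therefore has, with certainty, at most

$$O\Big(p\Lambda\big(\Lambda/\tau+(1+\tau R)\log|W|\big)\Big)$$

productive rounds. The expected number of rounds is at most seven times this bound, and each round costs $O(p)$ calls. Substituting $\tau$ completes the proof. ∎

### A.4 Proof of Theorem 2

On $\operatorname{conv}\mathcal K$, all entries of the Hessian are at most $L$ in absolute value. So $\|v\|_H^2\le L\|v\|_1^2$, and we may take $V=4Ls^2D^2+\epsilon$.

Let $m=\max\{s,\lceil sD\sqrt{L/\epsilon}\rceil\}$ and $W=\mathcal K\cap(D/m)\mathbb Z^d$. Then $|W|\le(d(2m+1))^s$. Hence $\log|W|=O(s\Lambda')$, and also $\Lambda=O(\Lambda')$.

Given $w\in\mathcal K$, round each coordinate without bias to an adjacent grid value, leaving grid values fixed. The result $\tilde w$ lies in $W$. No coordinate crosses zero, so $\mathbb E\|\tilde w\|_1=\|w\|_1$. Taylor's theorem gives

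$$\mathbb Ef(\tilde w)\le f(w)+\tfrac12L(sD/m)^2\le f(w)+\epsilon/2 .$$

Thus $\min_Wf\le\min_{\mathcal K}f+\epsilon/2$. Now apply Theorem 1 with accuracy $\epsilon/2$. ∎

## B Proof of Theorem 3

Let $P_w$ be the model distribution of one instance. Then

$$\frac{P_{w+v}(y)}{P_w(y)}=\frac{e^{\langle v,\phi(y)\rangle}}{\mathbb E_we^{\langle v,\phi\rangle}}\le e^{\nu(v)} .$$

Consequently every function $Z$ of the label satisfies

$$\operatorname{Var}_{w+v}Z\le\mathbb E_{w+v}(Z-\mathbb E_wZ)^2\le e^{\nu(v)}\operatorname{Var}_wZ .$$

Since $u^TH(w)u=\sum_i\operatorname{Var}_w\langle u,\phi_i\rangle$, the loss is stable.

Under the bound on the features, $\nu(v)\le F\|v\|_1$ and we may take $L=NF^2$. Use the grid of Section A.4 with $D=B$, keeping only the points of $\ell_1$ norm at most $2B$. Every rounding of $w^*$ is kept, because $sD/m\le B$. On this grid (2) holds with $R=4FB$, and Theorem 1 applies as before. ∎

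## C Proofs of the Lower Bounds

Rescaling $w$ changes $D$ but not $R$ or $LD^2$, so we may choose $D$ freely. An instance of smaller dimension can be padded with coordinates on which the loss does not depend.

### C.1 Quadratics as limits of CRF losses

Fix $a\in\mathbb R^d$ and $\beta\in\mathbb R$. Take $N$ binary instances with features $\phi(\pm1)=\pm a/\sqrt N$, of which $\lfloor(N+\beta\sqrt N)/2\rfloor$ have label $+1$. Their loss is

$$N\log2+N\log\cosh\big(a^Tw/\sqrt N\big)-\beta_N\,a^Tw,\qquad |\beta_N-\beta|\le2/\sqrt N .$$

Its Hessian is at most $aa^T$, and its seminorm (4) tends to zero. After $N\log2$ is subtracted, it converges together with its gradient to $\frac12(a^Tw-\beta)^2-\frac12\beta^2$, uniformly for bounded $(w,a,\beta)$.

In Theorem 4(a) we may therefore use sums of squares as part of the loss. For large $N$, their exact answers, shifted by a constant, are $(\zeta/2)$-accurate answers for a CRF. The constant can be computed from one extra call at $0$. An output that satisfies (3) for the CRF satisfies (3) with $2\epsilon$ for the limit. Below we rule out accuracy $2\epsilon$.

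### C.2 The term $s$

**Lemma 4.** *Let $r\ge16$ and $A=G^TG$, where $G\in\mathbb R^{r\times(r+1)}$ is standard Gaussian. If an algorithm makes at most $r/2-1$ adaptive products with $A$ and outputs $u$ with $\|u\|\ge1$, then $\Pr(u^TAu\le\alpha)=O(\sqrt{\alpha r})$.*

*Proof.* Count $Au$ as one more product, so that the event is determined by the transcript. We may assume that there are exactly $\lfloor r/2\rfloor$ queries and that they are orthonormal.

Suppose more generally that $G$ has $m\ge r$ rows. By rotation invariance and the Bartlett decomposition, after $i$ queries the Schur complement of $A$ on the unqueried subspace is Wishart with $m-i$ degrees of freedom, independently of the past. The next answer is equivalent to one column of this complement. That column is in turn equivalent to a $\chi^2_{m-i}$ variable and an independent standard Gaussian vector. These correspondences do not depend on $m$.

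Let $\mathbb P$ and $\mathbb Q$ be the laws of the transcript for $m=r$ and $m=r+4$. The ratio of the $\chi^2_j$ density to the $\chi^2_{j+4}$ density is $j(j+2)/x^2$. Hence

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le\prod_{r/2\le j\le r}\frac{j(j+2)}{(j-2)(j-4)}=O(1).$$

For $m=r+4$ we have $\mathbb E\operatorname{tr}A^{-1}=(r+1)/2$. The event implies $\operatorname{tr}A^{-1}\ge1/\alpha$, so its $\mathbb Q$-probability is at most $\alpha(r+1)/2$. Cauchy–Schwarz finishes the proof. ∎

We may assume that $s$ is large. Take $r=s$ and $\ell(w)=\frac12\|G(w,1)\|^2$ on $\mathbb R^s$. This loss is stable with $\nu=0$, and one call costs one product with $A$.

The null direction of $G$ is uniformly distributed. So with probability at least $0.9$, the loss vanishes at a point $w^\circ$ with $\|w^\circ\|\le D:=20\sqrt{s+1}$, and $\operatorname{tr}A\le L:=20s(s+1)$.

Put $\lambda=\epsilon/(sD)$. An output with $f(x)\le f(w^\circ)+2\epsilon$ has $\ell(x)\le3\epsilon$. A successful algorithm finds one with probability at least $0.6$. If $\epsilon$ is a small constant times $1/s$, Lemma 4 forces $T=\Omega(s)$. This holds for both parts of Theorem 4.

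### C.3 The term $\sqrt{sR}$

Let $\rho=\log\lceil(d/\zeta)^{C_1}\rceil$ in part (a), where $C_1$ is a large constant. Let $\rho=2\log(2d^8)$ in part (b).

Choose the largest multiple $n$ of 16 such that $sn\le d$ and $512\rho sn^2\le R$. If $n<32$, Section C.2 already gives the theorem. Otherwise replace $d$ by $sn$, which does not increase $\rho$. It suffices to prove $T>d/256$.

**The instance.** Put

$$u=\frac1{32n},\qquad \delta=\frac u{2d},\qquad \mu=\frac\delta\rho,\qquad D=2,\qquad \epsilon=1,\qquad \lambda=\frac1\mu .$$

Split the coordinates into $s$ blocks of size $n$, and let $\sigma_b(x)$ be the sum of $x$ over block $b$. Choose one *planted* coordinate uniformly in each block. Let $Z$ be the set of planted coordinates and $w^*$ its indicator vector.

For each $j\notin Z$, independently choose a depth $t_j$ uniformly in $\{1,\dots,2d\}$. Call $x_j-\delta t_j$ the height of *wall* $j$, and let $a(x)$ be the largest height. A wall is *visible* at $x$ if its height exceeds $a(x)-\delta$. The loss is

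$$\ell(x)=\frac1\mu\Big[J(x)+\frac12\sum_b(\sigma_b(x)-2)^2\Big].$$

We construct a convex function $J$ with three properties:

1. $J(x)\ge a(x)-\delta$ for all $x$, and $J(w^*)\le u$.
2. An admissible oracle answer at $x$ is a fixed function of $x$ and of the visible walls with their depths.
3. The loss is stable with $\nu(v)\le2\|v\|_\infty/\mu$, and $L=O(\mu^{-2})$.

Property 3 gives $\nu(w-w')\le8/\mu=512\rho sn^2\le R$ on $\mathcal K$, and $L=O(R^2)$.

**The function $J$ in part (a).** Take one training instance whose observed label has feature vector $0$. For each $j\notin Z$, it has $e^{\rho(2d-t_j)}$ further labels with feature vector $e_j/\mu$. This number is an integer by the choice of $\rho$. The loss of the instance is $J/\mu+2d\rho$, where

$$J(x)=\mu\log\Big(e^{-u/\mu}+\sum_{j\notin Z}e^{(x_j-\delta t_j)/\mu}\Big).$$

We have $J\ge a$ and $J(w^*)\le-\delta+\mu\log(d+1)\le0$. Property 3 follows from Theorem 3.

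The oracle answers with the invisible walls omitted. Their relative weight in the sum is at most $de^{-\rho}$. So the errors, measured on $\mathcal K$, are at most $8de^{-\rho}/\mu\le\zeta/2$. This gives Property 2.

We next check that the minimizer is sparse. Let $x^-$ denote the negative part of $x$. Since $\|x\|_1=\sum_b\sigma_b+2\|x^-\|_1$, we have in both parts

$$\mu f(x)=J(x)+2\|x^-\|_1+\frac12\sum_b(\sigma_b(x)-1)^2+\frac{3s}2. \tag{11}$$

In part (a), $J$ is nondecreasing, is 1-Lipschitz in $\ell_\infty$, and does not depend on the coordinates in $Z$. So $J+2\|x^-\|_1$ is minimized by every nonnegative vector supported on $Z$, and $w^*$ minimizes $f$. The replacement of Section C.1 changes only the convex functions of the block sums, whose minimizers tend to 1. The resulting CRF therefore also has a minimizer supported on $Z$.

**The function $J$ in part (b).** Let $\varphi(r)=e^r-1-r-r^2/2$ for $r\ge0$, and $\varphi(r)=0$ for $r<0$. Then $\varphi$ is convex and $C^2$, and $\varphi''(r)+1=e^{r_+}$. With $\beta=d^{-8}$, put

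$$J_0(x)=\min_{z\in\mathbb R}\Big\{z+\mu\beta\sum_{j\notin Z}\varphi\Big(\frac{x_j-\delta t_j-z}\mu\Big)\Big\},\qquad J(x)=J_0(x)+\frac{2d\beta}\mu\|x\|^2 .$$

Write $r_j$ for the arguments of $\varphi$. The minimizer $z(x)$ is the unique solution of $\beta\sum_j\varphi'(r_j)=1$. It is $C^1$ by the implicit function theorem. It is nondecreasing in $x$ and commutes with adding a constant to all coordinates, so it is 1-Lipschitz in $\ell_\infty$.

Since $\varphi'(r)\ge e^r/2$ for $r\ge2$, every $r_j$ is at most $\log(2/\beta)=\rho/2$. Hence

$$a(x)-\delta/2\le z(x)\le J_0(x)\le a(x).$$

Invisible walls have $r_j<0$ and contribute nothing, so Property 2 holds with exact answers. At $w^*$ the ridge term equals $4d^2s\beta\rho/u$. This is at most $u$, because $d^4\ge4096\rho$ for $d\ge32$. Property 1 follows.

We have $\partial_jJ_0=\beta\varphi'(r_j)$ for $j\notin Z$. So $J_0$ is $C^2$, and

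$$v^T\nabla^2J(x)\,v=\frac\beta\mu\Big[\min_{\bar v\in\mathbb R}\sum_{j\notin Z}\varphi''(r_j)(v_j-\bar v)^2+4d\|v\|^2\Big].$$

Move $x$ to $x'$, and let $\kappa=2\|x'-x\|_\infty/\mu$. Each $r_j$ changes by at most $\kappa$, so

$$\varphi''(r_j')\le e^\kappa\varphi''(r_j)+(e^\kappa-1).$$

The optimal $\bar v$ at $x$ is a weighted mean of the $v_j$, so $\sum_j(v_j-\bar v)^2\le4d\|v\|^2$. Using this same $\bar v$ at $x'$ gives $\nabla^2J(x')\preceq e^\kappa\nabla^2J(x)$. Adding a convex quadratic preserves the inequality. Finally $\beta\varphi''(r_j)\le2$, which bounds $L$. This proves Property 3.

**An accurate output identifies $Z$.** Suppose $f(x)\le f(w^*)+2\epsilon$. We have $2\mu\epsilon\le u$ and $\delta t_j\le u$. So (11) and Property 1 give

$$\max_{j\notin Z}x_j+2\|x^-\|_1+\frac12\sum_b(\sigma_b-1)^2\le4u=\frac1{8n}.$$

The first two terms have a nonnegative sum. Hence $\sigma_b\ge0.9$ for all $b$, and $x_j\le1/(8n)$ for all $j\notin Z$. Every planted coordinate then exceeds $1/2$ and is the largest in its block. We call the largest coordinate of the output in a block the algorithm's *guess* for that block.

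**Simulating the oracle.** Give coordinate $j$ a column of cells $(j,1),\dots,(j,2d)$. The cell $(j,t_j)$ is occupied, and planted columns are empty.

At a query $x$, inspect the cells in decreasing order of $x_j-\delta t$, with a fixed rule for ties. The first occupied cell has height $a(x)$. Continue through all cells of height greater than $a(x)-\delta$, and then stop. This finds the visible walls, so by Property 2 it determines the answer. Each column is inspected in order of increasing $t$.

Call a column *deep* once its first $d$ cells have been found empty. A *trial* is the first inspection of a cell $(j,t)$ such that $j\notin Z$, $t\le d$, and the earlier cells of the column are empty. Given $Z$ and the past, a trial finds an occupied cell with probability

$$\frac1{2d-t+1}\in\Big[\frac1{2d},\frac1d\Big].$$

During one query, at most one trial succeeds up to and including the first occupied cell. After that, at most one cell per column is inspected. So a query has at most two successful trials in expectation.

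The expected total number of trials is therefore at most $4dT$. Each deep unplanted column uses $d$ trials, so there are at most $4T$ such columns in expectation. Fix a block in which their number $Y$ satisfies $\mathbb EY\le4T/s$.

**The planted column is hard to find.** Let $j^*$ be the planted coordinate of this block, and put $m=n/16$. Draw an additional independent uniform depth $t_{j^*}$. Define a *reference run*, with the same random choices, in which wall $j^*$ is also present.

List the first $m$ columns of the block that become deep in the reference run, together with that run's guess. The reference run is independent of $j^*$. So the list contains $j^*$ with probability at most $(m+1)/n$.

The event $t_{j^*}>d$ has probability $1/2$ and is independent of the real run. On this event, the two runs agree up to and including the moment at which column $j^*$ becomes deep, if it ever does. If moreover the real guess is correct and $Y<m$, then $j^*$ is on the list. Therefore

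$$\Pr(\text{correct guess})\le\frac{2(m+1)}n+\frac{\mathbb EY}m\le\frac3{16}+\frac{64T}d .$$

For $T\le d/256$ this is less than $2/3$. This completes the proof of Theorem 4. ∎

### C.4 Proof of Proposition 1

Choose $i$ uniformly from $\{1,\dots,d\}$, and let

$$\ell(w)=\tfrac12(\mathbf 1^Tw-2)^2+\tfrac12\sum_{j\ne i}w_j^2 .$$

Then $f(e_i)=3/2$, and $f(w)\ge\frac32+\frac12(\mathbf 1^Tw-1)^2+\frac12\sum_{j\ne i}w_j^2$ for all $w$. An $\epsilon$-minimizer thus has $|\mathbf 1^Tw-1|\le1/4$ and $\sum_{j\ne i}|w_j|\le1/4$. Its largest coordinate is $i$.

A query with $w_i=0$ receives the same answer as it would from $\frac12(\mathbf 1^Tw-2)^2+\frac12\|w\|^2$. On that loss, the algorithm touches at most $kT$ coordinates and guesses one more, all independently of $i$. Its success probability is at most $(kT+1)/d$. ∎

### C.5 Proof of Proposition 2

Let $P$ be the orthogonal projector onto $(y,1)^\perp\subset\mathbb R^{r+1}$, and draw a standard Gaussian $G\in\mathbb R^{(r+1)\times(r+1)}$. Run the algorithm, within its limits on time and calls, on

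$$\ell(w)=\tfrac12\|GP(Xw,1)\|^2 .$$

Accept if the output satisfies $\ell(x)\le2\epsilon$.

With probability $1-o(1)$ we have $\|G\|\le d$. Then the diagonal of the Hessian is at most $d^3$, and $\ell(w)\le\frac12d^2\|Xw-y\|^2$. This proves the first claim.

For the second claim, fix $X$. Each call is one product with $A=PG^TGP$. Suppose first that $y$ is standard multivariate Cauchy, so that the line through $(y,1)$ is uniformly distributed. Then $A$ is orthogonally invariant, and its nonzero eigenvalues are the squared singular values of an $(r+1)\times r$ Gaussian matrix. So $A$ has the law in Lemma 4, and the test accepts with probability $O(\sqrt{\epsilon r})$.

Put $a=(r+1)/2$ and $z=(1+\|y\|^2)/2$. By Stirling's bound, the ratio of the Gaussian density to the Cauchy density is

$$\frac{\sqrt{2\pi e}\;z^ae^{-z}}{\Gamma(a)}\le\sqrt{ea}.$$

For Gaussian $y$ the acceptance probability is therefore $O(r\sqrt\epsilon)=O(d^{-2})$. ∎
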